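# Optimal Rates and Bandwidth Selection for Location and Scale Density Functionals under Fat Tails and Outliers

Claude

*Autonomous unpublished manuscript*

Kernel estimates of $\int f^2(x)dx$ and $\int xf^2(x)dx$ are used to compare the scales and locations of fat-tailed populations. We determine how accurately any method can estimate these functionals over a sufficiently large, known class of densities with Hölder smoothness $s$ and tails $O(|x|^{-1-\alpha})$. A sample of size $n$ may contain $k$ random outliers on average and $q$ adversarial outliers in addition. The minimax error is found up to constants for all $k,q\le n/2$. It contains a tail term $(\kappa/n^2)^\beta$, where $\beta$ is explicit and $\kappa=1+q+k/\log(e+k/(1+q))$. Without outliers, this gives the exact threshold for root-$n$ estimation, and a constant bandwidth can miss the optimal rate by a power of $n$. When $k$ and $q$ are unknown, the best data-driven procedure loses a factor of exact order $(\log n)^{\beta/2}$ in worst-case mean absolute error if $\beta<1/3$, and only a constant factor otherwise.

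## 1. Introduction

Let $f$ be a density in a location-scale family whose base density is symmetric about zero, and put

$$U_1=\int f^2(x)\,dx,\qquad U_2=\int xf^2(x)\,dx. \tag{1}$$

The scale is proportional to $1/U_1$ and the location equals $U_2/U_1$. Ahmad [1] based nonparametric estimates on these relations. Both integrals have the form $U=\int\gamma(x)f^2(x)dx$, and Chen [2] studied the estimate

$$\widehat U(h)=\frac1{n(n-1)}\sum_{i\ne i'}\frac{\gamma(X_i)+\gamma(X_{i'})}2K_h(X_i-X_{i'}),\qquad K_h(x)=\frac1hK\Big(\frac xh\Big). \tag{2}$$

Chen derived an asymptotically optimal bandwidth of order $n^{-2/5}$ and proposed Normal scale and plug-in selectors. That paper stresses fat-tailed populations, and it observes that small bandwidths make the estimates sensitive to outliers. Its theory does not quantify either effect. For instance, its variance formula involves $\int x^2f^2$, which can be infinite when $U_2$ and its first-order variance are finite.

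Much is known about quadratic functionals without outliers. Hall and Marron [3] and Chacón and Tenreiro [4] studied the bandwidth for a fixed density. For compactly supported densities of smoothness $s$, the optimal rate is $n^{-1/2}+n^{-4s/(4s+1)}$ (Bickel and Ritov [5], Birgé and Massart [6]). Laurent [7] treated bounded weights by projection, and Giné and Nickl [8] treated $U_1$ over Sobolev classes on the line. Goldenshluger and Lepski [9] showed that tails matter for Hölder classes: with no tail condition, $U_1$ cannot be estimated faster than $n^{-2s/(s+1)}$.

For Huber's model of random outliers [10], the standard lower bound is the uncontaminated rate plus a total variation modulus of continuity (Chen et al. [11]). Liu and Gao [12] studied rates and adaptation for a density at a point. Canonne et al. [13] proved that adversarial outliers can be more harmful than oblivious ones in Gaussian mean testing.

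These results do not give the optimal rate for the unbounded weight $\gamma(x)=x$. They also do not describe how random and adversarial outliers combine, or what it costs to select a bandwidth without knowing which are present. We answer these three questions for Hölder densities under a polynomial envelope. The parameters of the class are assumed known throughout.

Several of our tools come from earlier work. The weights of alternating sign are modeled on the species estimators of Good and Toulmin [14] and Orlitsky et al. [15]. The lower bounds use random tail bumps as in [9], moment matching as in Lepski et al. [16], and Chebyshev polynomials as in Wu and Yang [17]. The last step of the selector is Lepski's method [18].

Section 2.1 gives the optimal rate, Section 2.2 an estimate that attains it, and Section 2.3 the results on bandwidth selection. Section 3 contains examples. The proofs are in the appendices.

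## 2. Main Results

### 2.1. Optimal Rate of Estimation

Fix $s>0$, $\alpha>0$, and $\gamma(x)=x^r$ with $r\in\{0,1\}$. Put $\ell=\lceil s\rceil-1$. Let $\mathcal F$ be the class of densities on $\mathbb R$ with

$$f(x)\le M(1+|x|)^{-1-\alpha},\qquad |f^{(\ell)}(x)-f^{(\ell)}(x')|\le M|x-x'|^{s-\ell}. \tag{3}$$

Throughout, $M$ exceeds a constant $M_0(s,\alpha)$ and $n$ is sufficiently large. Positive constants $c,C$, and those implied by $\asymp$, depend only on $s,\alpha,M$ unless stated otherwise.

Let $0\le k,q\le n/2$, with $q$ an integer. The variables $X_1,\dots,X_n$ are independent with law

$$(1-k/n)f+(k/n)Q, \tag{4}$$

where $Q$ is arbitrary. An adversary, who may know $f$, $Q$, and the sample and may randomize, then replaces at most $q$ of them. We observe the resulting $Y_1,\dots,Y_n$. For an estimate $T$, define

$$\operatorname{Risk}(T;k,q)=\sup E|T-U(f)|,\qquad \mathcal R(k,q)=\inf_T\operatorname{Risk}(T;k,q), \tag{5}$$

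where the supremum is over $f\in\mathcal F$, all $Q$, and all adversaries. Set

$$p=\frac{1+\alpha}s,\quad b=1+2\alpha-r,\quad D=1+2\alpha+p,\quad \beta=\frac bD,\quad \beta_0=\frac{2s}{4s+1}. \tag{6}$$

Let $\Lambda=\log n$ if $\beta=\beta_0$ and $\Lambda=1$ otherwise. Finally, put

$$\rho_n=n^{-1/2}+n^{-2\beta_0}\Lambda^{1-\beta_0},\qquad \Delta(z)=\Big(\frac z{n^2}\Big)^{\beta},\qquad \kappa=1+q+\frac{k}{\log\big(e+k/(1+q)\big)}. \tag{7}$$

**Theorem 1.** *Uniformly over $0\le k,q\le n/2$,*

$$\mathcal R(k,q)\asymp\rho_n+\frac{k+q}n+\Delta(\kappa). \tag{8}$$

*The same holds for the minimax root mean square error.*

The proof is in Appendices A and B. Apart from the factor involving $\Lambda$, the first two terms are classical.

The third term arises as follows. At distance $R$ from the origin, $f$ can oscillate with its full height on the scale $R^{-p}$. This changes $U$ by about $R^{-b}$. The change is visible only through about $n^2R^{-D}$ close pairs of observations, and $\kappa$ is the number of such pairs that chance and the outliers together can imitate.

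**Corollary 2.** *(a) Without outliers, the rate $n^{-1/2}$ is attainable if and only if $s\ge1/4$ and $\beta\ge1/4$, with at least one strict inequality.*

*(b) If $\beta\ge1/3$, then $\mathcal R(k,q)\asymp n^{-1/2}+(k+q)/n$. If $\beta<1/3$, then for some $k$ the risk $\mathcal R(k,0)$ exceeds $\mathcal R(0,0)+k/n$ by a power of $n$.*

Since $|\gamma f|\le M$, the functional $U$ is Lipschitz in total variation on $\mathcal F$. The standard lower bound of [11] is therefore sharp for all $k$ exactly when $\beta\ge1/3$.

**Proposition 3.** *Let $K$ be a bounded symmetric probability density, and suppose there are no outliers. For every nonrandom $h>0$, the estimate (2) satisfies*

$$\sup_{f\in\mathcal F}\big\{E(\widehat U(h)-U)^2\big\}^{1/2}\ge c\,n^{-2b/(2b+p)}, \tag{9}$$

*where $c$ may also depend on $K$. If $\gamma(x)=x$ and $\alpha\le1/2$, the left side is infinite.*

The proof is in Appendix C. Outside the infinite case, $2b/(2b+p)<\min(2\beta,2\beta_0)$. Thus, whenever $2b<p$, every constant bandwidth misses the optimal rate by a power of $n$.

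*Remark.* Since $U_1$ is bounded away from zero on $\mathcal F$, the location $U_2/U_1$ can be estimated at the rate (8) for $r=1$. This is optimal whenever that rate is of larger order than the rate for $r=0$, because $U_2$ is the product of the location and $U_1$.

### 2.2. Variable Bandwidth Estimation

The estimate has two parameters: an integer level $J\ge0$ with $2^{JD}\le n^2$, and a number $L\in[1,\log n]$. Write

$$R=2^J,\quad z=n^2R^{-D},\quad \Delta_J=\Delta(z)=R^{-b},\quad w=\frac{\Delta_J}z,\quad y=\frac z{\sqrt{\log(ez)}}. \tag{10}$$

Divide $[-R,R]$ into shells. Shell $0$ is $[-1,1]$, and shell $j$ is $\{2^{j-1}<|x|\le2^j\}$ for $1\le j\le J$. With $R_j=2^j$, the bandwidth in shell $j$ is

$$h_j=\max\Big\{R^{-p}(R/R_j)^{1/(4s)},\ \big(n^2\Lambda R_j^{3+2\alpha}\big)^{-1/(4s+1)}\Big\}\le1. \tag{11}$$

Split the shell into intervals, called cells, with lengths in $[h_j/2,h_j]$. A cell of shell $j$ is *outer* if $nw\log^2n\ge1$ and $(R/R_j)^{1/(4s)}\le\log^2n$. All other cells are *inner*.

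For a cell $I$, let $P_I$ be the kernel of the orthogonal projection in $L^2(I)$ onto polynomials of degree at most $\ell+1$. Put

$$W_I(x,x')=\frac4{n^2}\cdot\frac{\gamma(x)+\gamma(x')}2P_I(x,x'). \tag{12}$$

Draw an independent Poisson variable $N$ with mean $n/2$ and keep the first $\min(N,n)$ observations. Let $N_I$ be the number of them in $I$. Define

$$\widetilde U_{J,L}=\sum_{I:\,N_I\ge2}A_I\sum_{i\ne i':\ Y_i,Y_{i'}\in I}W_I(Y_i,Y_{i'}), \tag{13}$$

truncated to $[-\sup_{\mathcal F}|U|,\ \sup_{\mathcal F}|U|]$. The weight of a cell in shell $j$ is

$$A_I=\begin{cases}\mathbf 1\{N_I\le2B_j\},&I\text{ inner},\\[2pt] 2(-L)^{N_I-2}/N_I!,&I\text{ outer},\end{cases} \tag{14}$$

where $B_j=C_0(\lambda_j+\log n)$, $\lambda_j=nh_jR_j^{-1-\alpha}$, and $C_0$ is a large constant.

In an outer cell, an isolated pair has weight one and a triple has negative weight. Random outliers that create many pairs also create larger clusters, and the alternating weights use these clusters to cancel the false pairs.

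The rate (8) is attained with $z\asymp\kappa$ and a suitable $L\asymp\log(e+k/(1+q))$. Averaging over $N$ removes the randomization without increasing the risk.

### 2.3. Data-Driven Bandwidth Selection

Suppose now that $k$ and $q$ are unknown. A large $L$ helps against random outliers but magnifies adversarial ones, so both $J$ and $L$ must be selected. Define

$$\Phi(u)=\sum_{i\ge0}\frac{2(-u)^i}{i!\,(i+2)!},\qquad (1-\Phi(u))^2=\sum_{i\ge2}e_iu^i. \tag{15}$$

Put $G_L(i)=i+i!\,L^{i-1}e_{i-1}$ for $i\ge3$, and $G_L(i)=0$ for $i\le2$. Let $C_1$ and then $C_2$ be sufficiently large constants.

*Step 1.* At each level $J$, compute $S_L=\sum_{I\text{ outer}}G_L(N_I)$ for $L=1,2,4,\dots$ up to $\log n$.

*Step 2.* Let $\widehat L_J$ be the smallest such $L$ with $S_L\le C_1yL$, or $1$ if there is none. Put $\widetilde U_J=\widetilde U_{J,\widehat L_J}$.

*Step 3.* Let $\widehat J$ be the largest level $J$ such that $|\widetilde U_J-\widetilde U_{J'}|\le2C_2\Delta_{J'}$ for all $J'\le J$. Report $\widetilde U=\widetilde U_{\widehat J}$.

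**Theorem 4.** *(a) Simultaneously for all $0\le k,q\le n/2$,*

$$\operatorname{Risk}(\widetilde U;k,q)\le C\Big\{\rho_n+\frac{k+q}n+\Delta\big(\kappa\sqrt{\log(e\kappa)}\big)\Big\}. \tag{16}$$

*If every $\widehat L_J$ is replaced by $1$, the bound holds with last term $\Delta(1+k+q)$.*

*(b) For $1\le q\le k\le n/2$, every estimate $T$ satisfies*

$$\operatorname{Risk}(T;k,0)+\operatorname{Risk}(T;0,q)\ge c\,\Delta\big(\sqrt{kq}\big). \tag{17}$$

Part (a) is proved in Appendix D and part (b) in Appendix B. Together they give the exact cost of selection.

**Corollary 5.** *With the supremum over $0\le k,q\le n/2$,*

$$\inf_T\ \sup_{k,q}\frac{\operatorname{Risk}(T;k,q)}{\mathcal R(k,q)}\asymp\begin{cases}(\log n)^{\beta/2},&\beta<1/3,\\ 1,&\beta\ge1/3.\end{cases} \tag{18}$$

Both corollaries are proved in Appendix E.

## 3. Examples

The results concern worst cases, so we illustrate them by exact thresholds in place of simulations. Table 1 covers the Cauchy envelope ($\alpha=1$) and smoothness $s=2$.

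Table 1: Thresholds from Corollary 2 and Proposition 3.

| Case | $\beta$ | Root-$n$ without outliers iff | Estimate (2) is root-$n$ only if | Rate $n^{-1/2}+(k+q)/n$ for all $k,q$ iff |
|---|---|---|---|---|
| $U_1$, $\alpha=1$ | $3s/(3s+2)$ | $s\ge1/4$ | $s\ge1/3$ | $s\ge1/3$ |
| $U_2$, $\alpha=1$ | $2s/(3s+2)$ | $s\ge2/5$ | $s\ge1/2$ | $s\ge2/3$ |
| $U_2$, $s=2$ | $4\alpha/(5\alpha+3)$ | $\alpha\ge3/11$ | $\alpha>1/2$ | $\alpha\ge3/7$ |

Consider $U_2$ with $(s,\alpha)=(1/2,1)$ or $(2,1/3)$. In both cases $\beta=2/7$, and the rate without outliers is $n^{-1/2}$. With outliers the rates are as follows.

- With $\sqrt n$ adversarial outliers, the rate is $n^{-3/7}$.
- With $\sqrt n$ random outliers, it is $n^{-3/7}(\log n)^{-2/7}$.
- With $\sqrt n/\log^2n$ adversarial outliers, it is $n^{-3/7}(\log n)^{-4/7}$.
- With the last two groups together, it is $n^{-3/7}(\log\log n)^{-2/7}$.

The joint effect of the two kinds of outliers can thus be of larger order than the sum of their separate effects.

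## 4. Discussion

Our lower bounds do not contradict the expansions in [2], which concern a fixed smooth density and no outliers. They limit the guarantees that can hold uniformly over a fat-tailed class. The difficult densities oscillate far from the origin, so a shape restriction such as monotone tails could lead to different rates. Densities with jumps, such as the generalized Pareto density in [2], are outside $\mathcal F$.

The selector adapts to the number and type of outliers, but it uses $s$, $\alpha$, and $M$. Its guarantee is for mean absolute error. We have not optimized the constants or examined performance in small samples.

## 5. Conclusion

Over the class (3), Theorem 1 gives the best rate that any modification of the kernel estimates of location and scale functionals can achieve. A bandwidth that varies with location, combined with weights based on cluster sizes, attains it. Without outliers, root-$n$ estimation requires $\beta\ge1/4$. The value $\beta=1/3$ decides both whether outliers can cost more than their proportion and whether the bandwidth can be selected from the data without loss of rate.

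## Appendices

### A. Proof for the Upper Bound in Theorem 1

Fix $J$ and extend $X_1,\dots,X_n$ to an infinite independent sequence. The points $X_1,\dots,X_N$ form the union of two independent Poisson processes. The *genuine* points have intensity $(n-k)f/2$, and the random outliers have intensity $kQ/2$.

Let $a_I$ and $v_I$ be their expected numbers in $I$, and put $t_I=a_I+v_I$. For a cell in shell $j$, with $w_j=R_j^r/(n^2h_j)$,

$$a_I\le C\lambda_j,\qquad |W_I|\le Cw_j,\qquad w_j\le w(R_j/R)^{1/(4s)},\qquad w_j\lambda_j\le1/n. \tag{A.1}$$

Define $H_L=\sum_{I\text{ outer}}v_I\min(1,Lt_I)^2$, so that $H_L\le k$.

**Lemma A.1.** *On an event of probability at least $1-Cn^{-2}$, for all $L\in[1,\log n]$,*

$$|\widetilde U_{J,L}-U|\le C\Big\{\rho_n+\frac{k+q}n+\Delta_J+w\Big(\kappa+qe^L+\frac{\sqrt{kH_L}}L\Big)\Big\}+|\xi|+|\xi_L|, \tag{A.2}$$

*where $E\xi^2\le C(\rho_n+\Delta(1))^2$ and $E\xi_L^2\le Cw^2e^{2L}(k+y)$.*

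*Proof. Genuine points.* Let $U^\circ$ be the sum (13) computed from the genuine points, with all weights equal to one and no truncation. Put $\xi=U^\circ-EU^\circ$. The Mecke formula [19] gives

$$EU^\circ=(1-k/n)^2\sum_I\langle P_I(\gamma f),P_If\rangle .$$

The difference between $\int_I\gamma f^2$ and the inner product is $\langle(1-P_I)(\gamma f),(1-P_I)f\rangle$. Approximate $f$ by its Taylor polynomial of degree $\ell$, and $\gamma f$ by $\gamma$ times that polynomial. This bounds the difference by $CR_j^rh_j^{2s+1}$. The region $|x|>R$ contributes at most $CR^{-b}$. Hence

$$|EU^\circ-U|\le C\Big\{\frac kn+R^{-b}+\sum_{j\le J}R_j^{1+r}h_j^{2s}\Big\}.$$

The first entry in (11) contributes at most $CR^{-b}$ to the sum. Denote the second entry by $\bar h_j$. From (6),

$$R_j^{1+r}\bar h_j^{2s}=(n^2\Lambda)^{-\beta_0}R_j^{D(\beta_0-\beta)}. \tag{A.3}$$

Since $R^D\le n^2$, these terms sum to at most $Cn^{-2\beta_0}\Lambda^{1-\beta_0}$ if $\beta\ge\beta_0$, and to at most $Cn^{-2\beta}=C\Delta(1)$ if $\beta<\beta_0$.

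The cells are independent, and the pair sum in a cell has variance at most $Cw_j^2(a_I^3+a_I^2)$. Using (A.1), $\sum a_I\le n$, and $h_j\ge\bar h_j$, we obtain

$$E\xi^2\le\frac Cn+C\sum_j\frac{R_j^{2r-1-2\alpha}}{n^2\bar h_j}=\frac Cn+C\Lambda\sum_j\big(R_j^{1+r}\bar h_j^{2s}\big)^2\le C(\rho_n+\Delta(1))^2 .$$

*Inner cells.* There are at most $CR^{1+p}\le Cn^2$ cells. If $C_0$ is large, Poisson tail bounds show that the following hold with probability at least $1-Cn^{-2}$: $N\le n$, every cell of shell $j$ has at most $B_j$ genuine points, and there are at most $C(k+\log n)$ random outliers. This is the event in the lemma.

Let $d_I$ be the number of insertions and deletions that turn the genuine content of $I$ into its observed content. Then $\sum d_I\le C(k+q+\log n)$.

If $N_I\le2B_j$, the pair sum changes by at most $Cw_jB_jd_I$. If $N_I>2B_j$, then $d_I\ge B_j$, and the discarded genuine sum is at most $Cw_jB_j^2\le Cw_jB_jd_I$. By (A.1) and the definition of an inner cell, $w_jB_j\le C(1/n+w/\log n)$. The total change is therefore at most

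$$C(k+q+\log n)\Big(\frac1n+\frac w{\log n}\Big)\le C\Big\{\rho_n+\frac{k+q}n+w\kappa\Big\}.$$

*Outer cells.* If outer cells exist, then $z/n\le R^{-b}\log^2n$. In particular $R^D\ge n/\log^2n$.

In an outer shell, $R/R_j\le(\log n)^C$. Since $n^2\ge R^D$ and $D+3+2\alpha=p(4s+1)$, we also have $h_j\le R^{-p}(\log n)^C$. Using $b\ge2\alpha$, we get

$$\lambda_j\le(z/n)R^\alpha(\log n)^C\le R^{-\alpha}(\log n)^{C},\qquad \sum_{I\text{ outer}}a_I^2\le z(\log n)^C .$$

Consequently

$$\max_{I\text{ outer}}a_I\le n^{-c},\qquad \log^2n\sum_{I\text{ outer}}a_I^3\le y. \tag{A.4}$$

The Bessel function $\mathsf J_2$ satisfies $|\mathsf J_2|\le1$ on the real line. Its series and Poisson's integral [20] give

$$\Phi(u)=\frac{2\mathsf J_2(2\sqrt u)}u=\frac8{3\pi}\int_{-1}^1(1-x^2)^{3/2}\cos(2x\sqrt u)\,dx .$$

It follows that, for $u>0$,

$$|\Phi(u)|\le\min(1,2/u),\qquad 1-\Phi(u)\asymp\min(1,u). \tag{A.5}$$

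Since $N_I(N_I-1)|A_I|\le2e^L$, an outer cell never contributes more than $Cwe^L$ in absolute value. The adversary alters at most $2q$ cells, and so changes the total by at most $Cwqe^L$.

Let $Z_I$ be the contribution of an outer cell before the adversary acts, minus its contribution to $U^\circ$. Let $\mu$ and $\mu^\circ$ be the total and genuine intensities. By the Mecke formula,

$$EZ_I=e^{-t_I}\Phi(Lt_I)\iint W_I\,d\mu\,d\mu-\iint W_I\,d\mu^\circ d\mu^\circ .$$

The two integrals differ by at most $Cwv_It_I$, and the second is at most $Cwa_I^2$ in absolute value. By (A.5) and $La_I\le1$,

$$|EZ_I|\le Cw\big\{v_I\min(t_I,1/L)+Lt_Ia_I^2\big\}\le Cw\big\{L^{-1}v_I\min(1,Lt_I)+La_I^3\big\}.$$

The Cauchy–Schwarz inequality and (A.4) give $\sum|EZ_I|\le Cw(\sqrt{kH_L}/L+y)$, and $wy\le\Delta_J$.

Finally, $Z_I=0$ unless $I$ contains a random outlier or at least three genuine points. If it contains $N_I^\circ$ genuine points, then $|Z_I|\le Cw\{e^L+(N_I^\circ)^2\}$. Hence $EZ_I^2\le Cw^2e^{2L}(v_I+a_I^3)$. By independence, $\xi_L=\sum(Z_I-EZ_I)$ satisfies the stated bound. Truncating the estimate can only reduce its error. ∎

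Let $L_0$ be the largest power of two not exceeding $1+\frac1{32}\log(1+k/(1+q))$. Then $1\le L_0\le\log n$, and

$$(1+q)L_0e^{16L_0}+k/L_0\le C\kappa. \tag{A.6}$$

In particular, $e^{16L_0}k\le C\kappa^2$ and $L_0\le C\log(e\kappa)$.

Take $L=L_0$ and the largest $J$ with $z\ge\kappa$, so that $z\asymp\kappa$. By (A.6) and $H_L\le k$, the term containing $w$ in (A.2) and $(E\xi_L^2)^{1/2}$ are both at most $Cw\kappa\le C\Delta(\kappa)$. The estimate is bounded, so the exceptional event contributes $O(n^{-2})$ to the mean square error. This proves the upper bound for the root mean square error, and hence for (5). ∎

### B. Proof for the Lower Bounds in Theorems 1 and 4

**Lemma B.1.** *Let $(f^i,Q^i,X^i)$, $i=0,1$, be random and defined on one probability space, with $f^i\in\mathcal F$. Given $(f^i,Q^i)$, let $X^i$ be a sample of size $n$ from (4) with $k=k_i$. Suppose that, with probability at least $1/4$, the samples differ in at most $q$ positions and $|U(f^1)-U(f^0)|\ge u$. Then every $T$ satisfies*

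$$\operatorname{Risk}(T;k_0,0)+\operatorname{Risk}(T;k_1,q)\ge u/4 .$$

*Proof.* The adversary replaces $X^1$ by $X^0$ whenever they differ in at most $q$ positions. On the stated event, $T$ takes the same value in both experiments, so its two errors add up to at least $u$. ∎

Taking $Q=f$ shows that every model contains the uncontaminated one.

*The terms $n^{-1/2}$ and $(k+q)/n$.* Let $\chi\ge0$ be smooth, supported in $(1,2)$, and equal to one on $[5/4,7/4]$. Define the density

$$f_0(x)=c_0\sum_{j\ge1}2^{-j(1+\alpha)}\chi(2^{-j}x). \tag{B.1}$$

It is constant on each *plateau* $[5R_j/4,\,7R_j/4]$. We take $M_0$ so large that $f_0$ satisfies (3) with $M/2$.

Choose a smooth $\psi_1$, supported in the first two plateaus, with $\int\psi_1=0$ and $\int\gamma f_0\psi_1>0$. For small $u>0$, the density $f_u=f_0+u\psi_1$ lies in $\mathcal F$, and $U(f_u)-U(f_0)\asymp u$. Lemma B.1 applies in each of the following cases if $c$ is small.

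- If $u=cn^{-1/2}$, the two sample laws are within $1/2$ in total variation.
- If $u=ck/n$, then $(1-k/n)\max(f_0,f_u)$ has mass at most one, so the two mixtures (4) can be made equal.
- If $u=cq/n$, coupling each coordinate gives at most $q/2$ disagreements on average.

*The second term of $\rho_n$.* We use the classical random sign construction [5, 6], on several plateaus at once. Let $\mathcal J=\{1\}$ if $\beta\ne\beta_0$, and $\mathcal J=\{j\ge1:R_j^D\le n\}$ otherwise. Thus $|\mathcal J|\asymp\Lambda$.

Fix a nonzero smooth $\psi$ supported in $(0,1)$ with $\int\psi=\int x\psi=0$. Pack plateau $j\in\mathcal J$ with intervals $I=[x_I,x_I+\bar h_j)$, and put

$$\psi_I(x)=\epsilon\bar h_j^s\,\psi\big((x-x_I)/\bar h_j\big),\qquad f_\sigma=f_0+\sum_I\sigma_I\psi_I,$$

with independent uniform signs $\sigma_I$. Since $\bar h_j^s\le R_j^{-1-\alpha}$, we have $f_\sigma\in\mathcal F$ for a small constant $\epsilon$. By (A.3),

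$$U(f_\sigma)-U(f_0)=\sum_I\int\gamma\psi_I^2\asymp\epsilon^2n^{-2\beta_0}\Lambda^{1-\beta_0}.$$

Put $\eta_I=\int\psi_I^2/f_0$, and let $\sigma'$ be an independent copy of $\sigma$. Under $f_0$, the likelihood ratio of the mixture has second moment

$$E\Big(1+\sum_I\sigma_I\sigma_I'\eta_I\Big)^n\le\exp\Big(\frac{n^2}2\sum_I\eta_I^2\Big)\le\exp\Big(C\epsilon^4\sum_{j\in\mathcal J}n^2\bar h_j^{4s+1}R_j^{3+2\alpha}\Big)\le e^{C\epsilon^4}.$$

For small $\epsilon$, the two samples can be coupled to agree with probability at least $1/2$, and Lemma B.1 applies.

*The tail term.* Put $k_0=k$. We prove

$$\operatorname{Risk}(T;k,0)+\operatorname{Risk}(T;k_1,q)\ge c\,\Delta(z) \tag{B.2}$$

in three cases:

1. $k_1=k$ and $z=1+q$.
2. $k_1=k$ and $z=k/d\ge1$, where $d=1+\lceil\log(e+k/(1+q))\rceil$.
3. $k_1=0$ and $z=\sqrt{kq}$, where $1\le q\le k$.

Cases 1 and 2 complete Theorem 1, and Case 3 is Theorem 4(b). In each case $1\le z\le1+k+q\le2n$. By the bounds already proved, we may assume

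$$\Delta(z)\ge C_3(1+k+q)/n \tag{B.3}$$

for a large constant $C_3\ge1$, which is chosen last.

Put $R=(n^2/z)^{1/D}$, $h=R^{-p}$, $m=\lfloor R/h\rfloor$, and $\lambda=\epsilon nh^{s+1}$, with a new small constant $\epsilon$. By (B.3) and $b\ge2\alpha$,

$$m\lambda^2\asymp\epsilon^2z,\qquad m\lambda\le\epsilon nR^{-\alpha},\qquad \lambda=\epsilon\frac znR^\alpha\le\frac{z}{1+k+q}R^{-\alpha}. \tag{B.4}$$

In particular $\lambda\le n^{-c}$.

Split each $t\ge0$ into $a=t\mathbf 1\{t\le2\lambda\}$ and $v=t-a$. We construct laws $\pi_0,\pi_1$ for $t$, with expectations $E_0,E_1$, such that

$$E_0t=E_1t,\qquad E_it^2\le C\lambda^2,\qquad E_1a^2-E_0a^2\ge\lambda^2/4,\qquad E_iv\le C\lambda^2k_i/z, \tag{B.5}$$

$$\sum_{j\ge1}\frac{2^{j-1}}{(j-1)!}\,|E_1t^j-E_0t^j|\le C\lambda^2\,\frac{1+q}z. \tag{B.6}$$

The constants do not depend on $\epsilon$. Below, $\delta_x$ is the unit mass at $x$, and all unspecified mass is placed at zero.

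*Case 1.* Take $\pi_0=\frac12\delta_\lambda$ and $\pi_1=\frac14\delta_{2\lambda}$. Both conditions are immediate.

*Case 2.* Let $\mathcal I=[1/(2e^2d),\ d/(2e^2)]$. Since $d\lambda\to0$, this interval lies to the right of $2\lambda$. By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree at most $d$ satisfies

$$|P(j\lambda)|\le\Big(\frac{d+1}{d-1}\Big)^d\max_{\mathcal I}|P|\le9\max_{\mathcal I}|P|,\qquad j=1,2.$$

The Hahn–Banach and Riesz theorems give signed measures $\omega_j$ on $\mathcal I$, of total variation at most $9$, with $P(j\lambda)=\int P\,d\omega_j$ for all such $P$. The measure

$$\nu_j=\delta_{j\lambda}-(j\lambda)^2t^{-2}\omega_j$$

annihilates $t^2,\dots,t^{d+2}$ and has first moment $j\lambda(1+O(d\lambda))$. Put

$$\theta_j=\frac{\lambda}{2\int t\,d\nu_j}=\frac{1+o(1)}{2j},\qquad \nu=\theta_2\nu_2-\theta_1\nu_1 .$$

Let $\pi_1$ and $\pi_0$ be the positive and negative parts of $\nu$. Their masses are $1/4+o(1)$ and $1/2+o(1)$, so they can be completed at zero.

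Their moments of orders $1,\dots,d+2$ agree. Moreover, $E_1a^2\sim\lambda^2$, $E_0a^2\sim\lambda^2/2$, $E_it^2\le C\lambda^2$, and $E_iv\le Cd\lambda^2$. This gives (B.5). The left side of (B.6) is at most

$$C\lambda^2\sum_{j>d}\frac{(d/e^2)^j}{j!}\le C\lambda^2e^{-d},$$

and $ze^{-d}\le1+q$.

*Case 3.* Put $\tau=\sqrt{q/k}\le1$. By (B.4), $\lambda/\tau\to0$. Take

$$\pi_1=\frac14\delta_{2\lambda},\qquad \pi_0=\Big(\frac12-\frac{\lambda}{2(\tau-\lambda)}\Big)\delta_\lambda+\frac{\lambda^2}{2\tau(\tau-\lambda)}\delta_\tau .$$

Both laws have first moment $\lambda/2$ and second moment $\lambda^2$. Also $E_0a^2\le\lambda^2/2$, $E_1v=0$, and $E_0v\le\lambda^2/\tau=\lambda^2k/z$. The left side of (B.6) is at most $C\lambda^2\tau=C\lambda^2q/z$.

*From these laws to samples.* Fix a smooth density $\phi$ supported in $(0,1)$. Let $\phi_I$ be its rescaled copies, again densities, on $m$ disjoint intervals of length $h$ in $[R,2R]$. Under hypothesis $i$, draw $t_I=a_I+v_I$ independently from $\pi_i$, and put

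$$f^i=\phi+\sum_I\frac{a_I(\phi_I-\phi)}{2(n-k_i)},\qquad Q^i=\phi+\sum_I\frac{v_I(\phi_I-\phi)}{2k_i}.$$

If $k_i=0$ or $\sum v_I>2k_i$, use $Q^i=\phi$ instead. By (B.4), (B.5), and Markov's inequality, the event $\sum v_I>2k_i$ has probability at most $C\epsilon^2$. The bumps of $f^i$ have height at most $C\epsilon h^s=C\epsilon R^{-1-\alpha}$ and total mass $o(1)$. Hence $f^i\in\mathcal F$ if $M_0$ is large.

Let $\Pi^i$ be a Poisson process with intensity $2(n-k_i)f^i+2k_iQ^i$. Outside the exceptional event, this intensity equals

$$\sum_It_I\phi_I+\Big(2n-\sum_It_I\Big)\phi .$$

Poisson laws with means $x$ and $x'$ are within $|\sqrt x-\sqrt{x'}|$ in total variation. We may therefore replace the coefficient of $\phi$ by its mean, which is at least $n$ and is the same under both hypotheses. The cost in total variation is at most $C\epsilon^2+C\sqrt{m\lambda^2/n}\le C\epsilon$.

After this replacement, the bumps and the central component are independent. Couple the central components identically. Couple the two counts in each bump maximally, sharing as many point positions as possible. The expected absolute difference of these counts is at most

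$$\sum_{j\ge1}j\,\Big|\int\frac{e^{-t}t^j}{j!}\,d(\pi_1-\pi_0)\Big| .$$

Expanding $e^{-t}$ bounds this by the left side of (B.6). The sum over all bumps is thus at most $C\epsilon^2(1+q)$. With probability at least $1-C\epsilon$, the original processes $\Pi^0$ and $\Pi^1$ then differ by at most $q$ insertions and deletions.

Both processes have at least $n$ points with probability $1-o(1)$. Give the points independent uniform labels, shared by common points, and keep the $n$ smallest labels in each process. The retained sets differ by at most $q$ replacements. Order them uniformly at random, with common points in the same positions. If a process has fewer than $n$ points, use a fresh sample for it. This gives samples of the kind required in Lemma B.1.

It remains to separate the functionals. With $\zeta_i=\sum a_I/\{2(n-k_i)\}$,

$$U(f^i)=(1-\zeta_i)^2\int\gamma\phi^2+\frac1{4(n-k_i)^2}\sum_Ia_I^2\int\gamma\phi_I^2 .$$

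By (B.4) and (B.5), $E|\zeta_i-mE_0t/(2n)|\le C(k+\sqrt z)/n$. The first terms under the two hypotheses therefore differ by at most $C(1+k+q)/n$ in mean absolute value.

Replacing $n-k_i$ by $n$ in the second term costs at most $Ck/n$. Since $\int\gamma\phi_I^2\asymp R^r/h$, the means of the resulting terms differ by at least

$$c\,\frac{m\lambda^2R^r}{n^2h}\ge c\epsilon^2\Delta(z).$$

Their standard deviations are at most $C\Delta(z)/\sqrt m$.

Choose $\epsilon$ small and then $C_3$ large. With probability at least $1/4$, the samples differ in at most $q$ positions and $U(f^1)-U(f^0)\ge c\Delta(z)$. Lemma B.1 gives (B.2). ∎

### C. Proof for Proposition 3

Constants here may depend on $K$. Let $V=\frac12\{\gamma(X_1)+\gamma(X_2)\}K_h(X_1-X_2)$. Under the density $f_0$ in (B.1), we have $V\ge0$ and $EV\le\|\gamma f_0\|_\infty$. Restricting both observations to a common plateau gives

$$EV^2\ge\frac ch\sum_{j\ge1:\ R_j\ge Ch}R_j^{2r-1-2\alpha}.$$

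If $r=1$ and $\alpha\le1/2$, the series diverges. Since $\widehat U(h)\ge2V/\{n(n-1)\}$, the mean square error is then infinite. Otherwise, for $h$ below a constant,

$$\operatorname{Var}\widehat U(h)\ge\frac{2\operatorname{Var}V}{n(n-1)}\ge\frac c{n^2h}. \tag{C.1}$$

For the bias, fix a small $\eta>0$ and let $R\ge2$ be the smallest power of two with $R^{-p}\le\eta\min(h,1)$. Pack the plateau at $R$ with the bumps $\epsilon R^{-1-\alpha}\psi(R^p(x-x_I))$, and call their sum $g$. Then $f_0\pm g\in\mathcal F$ for small $\epsilon$. Each bump has integral zero, so

$$\|K_h*g\|_\infty\le2\|g\|_\infty\sup_{|u|\le\eta}\|K(\cdot+u)-K\|_1 .$$

The bias is the quadratic form $\mathcal B(f)=\int\gamma f\,(K_h*f-f)$. For small $\eta$, the last inequality gives

$$|\mathcal B(g)|\ge\tfrac12\int\gamma g^2\ge cR^{-b}\ge c\min(h,1)^{b/p}.$$

Since $\mathcal B(f_0+g)+\mathcal B(f_0-g)-2\mathcal B(f_0)=2\mathcal B(g)$, one of these three densities has a bias of at least this order. Combining this with (C.1) and minimizing over $h$ proves (9). ∎

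### D. Proof for Theorem 4(a)

Fix a level $J$. If $N'$ is Poisson with mean $t$, then (15) and (A.5) give, uniformly in $L\ge1$,

$$EG_L(N')=t\big\{1-e^{-t}(1+t)+e^{-t}(1-\Phi(Lt))^2\big\}\asymp t\min(1,Lt)^2 .$$

The coefficients of $\Phi$ are at most $1/i!^2$ in absolute value, so $|e_i|\le4^i/i!^2$. Hence $|G_L(i)-i|\le e^{8L}$ for $i\ge3$, and the increments of $G_L$ are bounded by $Ce^{8L}$. The Poisson Poincaré inequality [19] yields

$$\operatorname{Var}G_L(N')\le t\,E\{G_L(N'+1)-G_L(N')\}^2\le Ce^{16L}\,t\min(1,t^2).$$

Separate the cells with $v_I\ge a_I$ from the others. By (A.4),

$$\sum_{I\text{ outer}}t_I\min(1,Lt_I)^2\le2k+8L^2\sum_{I\text{ outer}}a_I^3\le C(k+y).$$

Let $S_L'$ be the statistic $S_L$ computed from $X_1,\dots,X_N$, before the adversary acts. We have shown that

$$cH_L\le ES_L'\le C(k+y),\qquad \operatorname{Var}S_L'\le Ce^{16L}(k+y),\qquad |S_L-S_L'|\le Cqe^{8L}, \tag{D.1}$$

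where the last bound holds when $N\le n$.

Put $z_*=\kappa\sqrt{\log(e\kappa)}$ and $u_*=\rho_n+(k+q)/n+\Delta(z_*)$. The estimates are bounded, so we may assume $u_*\le1$. Let $J_*$ be the largest level with $\Delta_J\ge u_*$. Then $\Delta_{J_*}\le2^bu_*$. For $J\le J_*$ we have $z\ge z_*$, and (A.6) gives

$$\kappa\le Cy,\qquad qe^{8L_0}\le Cy,\qquad k\le CyL_0\le Cy\log(ez). \tag{D.2}$$

Call such a level *good* if the event of Lemma A.1 occurs, $|\xi|\le\Delta_J$, and

$$|S_L'-ES_L'|\le y,\qquad |\xi_L|\le wy\qquad\text{for all }L\in\{1,2,4,\dots,L_0\}.$$

By Chebyshev's inequality and (A.6),

$$P(J\text{ is not good})\le C\frac{u_*^2}{\Delta_J^2}+Ce^{16L_0}\frac{k+y}{y^2}\le C\frac{u_*^2}{\Delta_J^2}+C\frac\kappa y. \tag{D.3}$$

At a good level, (D.1) and (D.2) give $S_{L_0}\le C_1yL_0$ if $C_1$ is large. Hence $\widehat L_J\le L_0$, and $\widehat L_J$ passes the test in Step 2. Applying (D.1) at $L=\widehat L_J$ gives $H_L\le CyL$. Therefore

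$$\frac{\sqrt{kH_L}}L\le C\sqrt{ky}\le Cy\sqrt{\log(ez)}=Cz .$$

Lemma A.1 now shows that $|\widetilde U_J-U|\le C_2\Delta_J$ at every good level, if $C_2$ is large.

If all levels up to some $J\le J_*$ are good, then $\widehat J\ge J$ and $|\widetilde U-U|\le3C_2\Delta_J$. If level $0$ is not good, the error is still at most $C=C\Delta_0$. Considering the first level that is not good, we obtain

$$E|\widetilde U-U|\le C\Delta_{J_*}+C\sum_{J\le J_*}\Delta_J\,P(J\text{ is not good}).$$

The first term in (D.3) contributes at most $Cu_*$. The values of $z$ form a geometric sequence and $\beta<1$, so the second contributes at most

$$C\kappa n^{-2\beta}\sum_{z\ge z_*}z^{\beta-1}\sqrt{\log(ez)}\le C\kappa n^{-2\beta}z_*^{\beta-1}\sqrt{\log(ez_*)}\le C\Delta(z_*).$$

This proves (16).

For the version with $L=1$, take $z_*=1+k+q$. Call a level good if the event of Lemma A.1 occurs and $|\xi|,|\xi_1|\le\Delta_J$. At a good level $J\le J_*$, the lemma directly bounds the error by $C_2\Delta_J$. The failure probability is at most $Cu_*^2/\Delta_J^2+C/z$, and the same summation applies. ∎

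### E. Proof for Corollaries 2 and 5

Corollary 2(a) follows by setting $k=q=0$ in (8). For the other claims, note that

$$\frac\beta{1-\beta}=\frac b{r+p}<2s. \tag{E.1}$$

Suppose $\beta\ge1/3$. Then $s>1/4$, so $\rho_n\asymp n^{-1/2}$. For $1\le z\le n^2$,

$$\Delta(z)\le(z/n)^{1/3}(n^{-1/2})^{2/3}\le z/n+n^{-1/2}.$$

Theorem 1 and the version of Theorem 4(a) with $L=1$ give both claims for this case.

Suppose $\beta<1/3$. By (E.1), $\beta/(1-\beta)<\min(1/2,2\beta_0)$. Choose $a>0$ slightly smaller than $(1-2\beta)/(1-\beta)$. Then

$$\beta(2-a)<\min\{1/2,\ 2\beta_0,\ 2\beta,\ 1-a\}.$$

Take $k=n^a$ and $q=\lceil k/\log n\rceil$. Theorem 1 gives

$$\mathcal R(k,0)\asymp\mathcal R(0,q)\asymp\Delta(k/\log n),$$

which exceeds $\mathcal R(0,0)+k/n$ by a power of $n$. By (17), every estimate has risk at least $c\Delta(k/\sqrt{\log n})$ in one of these two models. The ratio in (18) is therefore at least $c(\log n)^{\beta/2}$. The matching upper bound follows from (16) and (8). ∎
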